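\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Undecidability of Global Stability for High-Order Scalar Quadratic PDEs with Energy-Conserving Nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global stability of a quadratic Partial Differential Equation (PDE) can often be certified by using semidefinite programming to search for a polynomial Lyapunov functional. When the search fails, however, one does not know whether the PDE is unstable or the degree was too low. We prove that no algorithm can settle this question, even for scalar, parabolic, locally exponentially stable PDEs on an interval that have an energy-conserving nonlinearity and a known absorbing ball. Specifically, we construct one family of such PDEs, with a fixed order and a fixed quadratic term, in which only the linear term depends on an integer parameter. The set of parameter values giving global exponential stability is undecidable. Every stable member of the family has a polynomial Lyapunov functional, but no computable function of the parameter bounds the degree required. The same results hold for energy-conserving quadratic ODEs of a fixed dimension. The PDEs are built for the purpose: their coefficients are trigonometric polynomials, and their order is large and is not computed here.
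\end{abstract}

\section{INTRODUCTION}

This paper asks whether an algorithm can determine if a quadratic Partial Differential Equation (PDE) is globally stable. Many quadratic PDEs from fluid dynamics have a structure that appears to make this question tractable. For example, a perturbation $u$ of a steady state $U$ of a forced Kuramoto--Sivashinsky equation satisfies
\begin{equation}\label{eq:KS}
u_t=-u_{ssss}-u_{ss}-(Uu)_s-uu_s .
\end{equation}
If $u$ vanishes at the boundary, then the term $uu_s$ does not change the energy $\|u\|^2$. Deciding whether the energy is a Lyapunov Functional (LF) is therefore an eigenvalue problem. The difficult case arises when the energy can grow although the linearization is stable. Global stability then depends on how the nonlinear term moves energy between modes, and a different LF is needed.

Several methods search for such a LF using Semidefinite Programming (SDP). Jagt, Seiler and Peet~\cite{JSP} represent scalar quadratic PDEs of arbitrary order as Partial Integral Equations (PIEs), and search over quadratic LFs that the nonlinear term conserves. They suggest LFs of higher degree as the next step, and this is developed for local stability in~\cite{RJPP}. For fluid flows, Goulart and Chernyshenko~\cite{GC} use polynomials in finitely many mode amplitudes and the energy of the remaining modes. Quartic LFs of this type have verified stability beyond the reach of the energy method~\cite{FGC,DCG}, and similar functionals give bounds on mean energy~\cite{GF}. Each of these tests is only sufficient. To obtain a decision procedure, one would need either a bound on the degree of the LF, or a second test that detects every unstable system.

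For general Ordinary Differential Equations (ODEs), there are known obstacles. Stable polynomial ODEs need not have polynomial Lyapunov functions~\cite{AP}, even when they are quadratic and globally exponentially stable~\cite{ZZG}. Korda~\cite{Korda} recently proved that Lyapunov stability of polynomial ODEs is undecidable, and reports the same for global asymptotic and exponential stability. Shevchenko, Liu and Liu~\cite{SLL} proved undecidability of global asymptotic stability for homogeneous polynomial ODEs. These are the closest results to ours. To our knowledge, they do not cover energy-conserving quadratic systems. A polynomial ODE can be made quadratic by adding variables, and this can be done so as to preserve local stability~\cite{CP}, but the new variables bring new solutions that need not decay.

Energy-conserving quadratic ODEs are also known to contain very general dynamics~\cite{Tao,TdL}, including simulations of Turing machines~\cite{CMP}. However, these constructions give conservative systems, and concern selected initial states. A result on global stability requires control of every solution.

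In this paper, we show that global stability is undecidable for scalar quadratic PDEs of one fixed, large order, even when both of the following properties hold:

1. The nonlinear term is fixed and conserves energy.

2. The PDE is parabolic, is locally exponentially stable, and has a known absorbing ball.

\noindent Moreover, every stable PDE in our family has a polynomial LF of the form used in~\cite{GC}. Thus, for this family, polynomial LFs are sufficient, but their degree has no computable bound and instability has no complete test. Our nonlinear term is designed for the proof, so the result makes no claim about particular equations such as~\eqref{eq:KS}. The proof does not use~\cite{Korda,SLL}.

\section{Problem Formulation}

\subsection{Notation}

We equip $L_2=L_2[0,\pi]$ with $\ip{u}{v}=\frac{2}{\pi}\int_0^\pi uv\,ds$ and the associated norm $\|\cdot\|$, so that the functions $\sin ns$ are orthonormal. We write $\operatorname{av}f=\frac1\pi\int_0^\pi f\,ds$. States are identified with their odd $2\pi$-periodic extensions, and $H_k$ denotes the Sobolev space of such extensions. Smoothness also refers to the extension. We identify $\C^n$ with $\R^{2n}$, with inner product $x\cdot y$ and norm $|x|$. Finally, $a_\pm=\max\{\pm a,0\}$ for $a\in\R$.

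\subsection{Objectives and Approach}

For even $N$, we consider PDEs on $s\in[0,\pi]$ of the form
\begin{align}\label{eq:PDE}
\textbf{PDE:}\quad u_t&=\sum_{i=0}^{N}\alpha_i(s)\partial_s^iu+\mcl N(u),\\
\mcl N(u)&=\sum_{i=0}^{N-1}\sum_{j=0}^{i}\beta_{ij}(s)\,\partial_s^iu\,\partial_s^ju,\notag\\
\textbf{BCs:}\quad \partial_s^{2j}u(t,0)&=\partial_s^{2j}u(t,\pi)=0,\quad 0\le 2j<N.\notag
\end{align}
The domain defined by these Boundary Conditions (BCs) is $H_N$. Since $\partial_s^N:H_N\to L_2$ is invertible, such a PDE belongs to the class treated in~\cite{JSP}.

\begin{defn}[Fluid-Like PDE]
The PDE~\eqref{eq:PDE} is fluid-like if it has the following properties.
\begin{enumerate}
\item $(-1)^{N/2}\alpha_N$ is a negative constant, and each initial state in $L_2$ gives a unique global mild solution, smooth for $t>0$.
\item $\ip{u}{\mcl N(u)}=0$ for all $u\in H_N$.
\item For some $u_*\in L_2$ and $R>0$, the function $E=\|u+u_*\|^2$ satisfies $\dot E\le R-E$ along solutions.
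\item The origin is locally exponentially stable in $L_2$.
\end{enumerate}
It is Globally Exponentially Stable (GES) if there are $C,\gamma>0$ with $\|u(t)\|\le Ce^{-\gamma t}\|u(0)\|$ for all solutions.
\end{defn}

The second property is the cancellation of cubic terms required in~\cite{JSP}, for the LF $\|u\|^2$. The third is the usual trapping condition for models of fluid flow~\cite{SN}.

\begin{defn}[Polynomial LF]
A polynomial LF of degree at most $D$ is a functional $V(u)=\sum_{j=1}^DV_j(u,\dots,u)$, with each $V_j$ a continuous $j$-linear form on $H_N$, such that $V>0$ and $\dot V<0$ at every smooth $u\ne0$.
\end{defn}

This definition allows polynomials in the fundamental state $\partial_s^Nu$, as used in~\cite{JSP,RJPP}.

A Turing machine is \emph{immortal} if it runs forever from some configuration, and \emph{mortal} otherwise. Here the initial state and the contents of the entire two-way infinite tape are arbitrary. We use the following result, which was applied in~\cite{BBKT} to stability of saturated linear systems in discrete time.

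\begin{lem}[Hooper~\cite{Hooper}]\label{lem:Hooper}
No algorithm decides whether a given one-tape Turing machine is mortal.
\end{lem}

In Section~\ref{sec:rational}, we define a computable map $M\mapsto r(M)$ from Turing machines to positive integers. We say that a family of systems, indexed by integers $r\ge1$, \emph{encodes mortality} if the following two statements hold for $r=r(M)$.
\begin{itemize}
\item If $M$ is mortal, then every solution tends to zero.
\item If $M$ is immortal, then some solution has norm at least $1$ for all $t\ge0$.
\end{itemize}
We first construct a family of rational ODEs that encodes mortality. In Section~\ref{sec:quadratic}, we convert it to a family of quadratic ODEs with a fixed, energy-conserving nonlinearity. In Section~\ref{sec:PDE}, we convert this family to a scalar PDE. In each conversion, the earlier system appears exactly, on an invariant set that attracts all solutions of the new system. The main result is Theorem~\ref{thm:main}.

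\section{A Map From Turing Machines to Rational ODEs}\label{sec:rational}

Polynomial ODEs can simulate Turing machines robustly when the state is allowed to grow~\cite{GCB}. In a bounded region, the tape has to be stored with unlimited precision, so an arbitrary approximation of the vector field may destroy it. We therefore split the system into a memory, which satisfies exact equations, and a controller, which tolerates errors.

\subsection{A Fixed Program}

We use programs with lines $1,\dots,L$, two stacks in $\{+,-\}^{\mathbb N}$, counters $n_1,\dots,n_k\in\mathbb Z$, and an input $Q\ge1$. The \emph{observation} $o$ consists of the top symbols of the stacks and the outcomes of $k+1$ tests. Test $0$ asks whether $n_1=Q$, and test $j\ge1$ asks whether $n_j=0$.

Each line carries one operation: do nothing, push a specified symbol, pop a specified symbol, or add $\pm1$ to a counter. From line $l$, the program moves to line $\Phi(l,o)$ and performs the operation of that line. It halts if $\Phi(l,o)$ is undefined. We require that $\Phi$ selects a pop only when the specified symbol is on top. A run may start at any line, with any memory contents.

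\begin{lem}\label{lem:program}
There exist a program, a constant $C_0$, and a computable map $M\mapsto Q(M)$ such that, for $Q=Q(M)$:
\begin{enumerate}
\item If the program has an infinite run with bounded counters, then $M$ is immortal.
\item If $M$ is immortal, then the program has an infinite run with all $|n_j|\le C_0Q$.
\end{enumerate}
\end{lem}
\begin{proof}
Number the machines effectively, so that a machine with index $e$ has at most $e$ states and at most $2^e$ symbols. Regard the stacks as the two halves of its tape. A block of $e$ bits represents its binary value modulo the size of the alphabet, so that all stack contents are meaningful. The program alternates between two stages.

\emph{Stage 1.} Decrement each counter other than $n_2$ until it is zero. Then increment $n_1$ until it equals $Q$.

\emph{Stage 2.} By repeated halving, find the exponent $e$ of $2$ in $n_1$. Read $n_2$ by decrementing it to zero, and halt unless its value was a state of machine $e$. Perform one step of that machine on the stacks, halting if the machine halts. Store the new state in $n_2$.

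Counter programs can compute every computable function~\cite{Minsky}, so Stage 2 is a fixed finite program. We implement it without using $n_3$, and then insert an increment of $n_3$ after each of its instructions. When entered from Stage 1 with a valid state in $n_2$, it takes at most $CQ+T(e)$ instructions, with $C$ fixed and $T$ computable. For $M$ with index $e$, let $Q(M)$ be the least odd multiple of $2^e$ exceeding $T(e)$. Starting Stage 1 from an immortal configuration of $M$, with the other counters zero, proves the second claim.

An infinite run with bounded counters cannot remain in Stage 2, because $n_3$ increases there. Nor can it remain in one loop of Stage 1. Hence it starts Stage 1 infinitely often. From the first such time on, each pass performs one step of $M$. This proves the first claim.
\end{proof}

We fix this program, and let $r(M)$ be the integer nearest to $2\pi Q(M)$.

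\subsection{Exact Memory From Monodromy}

To each stack and each counter we assign a \emph{handle} $z\in\C\setminus\{\pm1\}$ and a \emph{value}. The value is $\xi\in\C$ for a stack and $Y\in\R$ for a counter. Values follow their handles according to
\begin{equation}\label{eq:memory}
\dot\xi=\frac{i(z\xi-1)}{z^2-1}\,\dot z,\qquad \dot Y=\operatorname{Im}\frac{\dot z}{z-1}.
\end{equation}
The first equation is analytic continuation for a linear ODE in $z$, and the second integrates a closed form. The effect of moving a handle therefore depends only on the endpoints and the homotopy class of its path.

Consider the loops $\gamma_\pm(\tau)=\pm(1-e^{i\tau})$, $\tau\in[0,2\pi]$, based at $0$. The loop $\gamma_+$ adds $2\pi$ to $Y$. For a stack, we have the following.

\begin{lem}\label{lem:monodromy}
For some $\xi_*\neq0$, the loops $\gamma_\pm$ act on $\xi$ by
\[
g_\pm(\xi)=\pm\xi_*+e^{-\pi}(\xi\mp\xi_*).
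\]
\end{lem}
\begin{proof}
The equation $(z^2-1)\xi'=i(z\xi-1)$ has the homogeneous solution $(1-z^2)^{i/2}$, which each loop multiplies by $e^{-\pi}$. Since the exponent $i/2$ is not an integer, the equation has a power series solution at $z=1$. This solution is holomorphic in $|z-1|<2$, so its value $\xi_*$ at $0$ is fixed by $g_+$. By the symmetry $(z,\xi)\mapsto(-z,-\xi)$, the map $g_-$ fixes $-\xi_*$.

If $\xi_*=0$, then one solution is holomorphic in both discs $|z\mp1|<2$, whose union contains the closed unit disc. However, its Taylor coefficients at $0$ satisfy $c_1=i$ and $(n+1)c_{n+1}=(n-1-i)c_{n-1}$. The radius of convergence is thus $1$, a contradiction.
\end{proof}

Let $\mathbb D=\{|\xi|\le2|\xi_*|\}$. Since $e^\pi>3$, the sets $g_\pm(\mathbb D)$ are disjoint subsets of $\mathbb D$. Using the familiar Cantor set encoding of a tape~\cite{Moore}, we encode a stack $(a_1,a_2,\dots)$ by $\lim_n g_{a_1}\circ\dots\circ g_{a_n}(0)$. These limits form a compact set $\mcl C$ in the interior of $g_+(\mathbb D)\cup g_-(\mathbb D)$. A counter $n$ is encoded by $Y=2\pi n$. Pushes and pops then correspond to $g_\pm$ and $g_\pm^{-1}$. Each operation of the program is thus performed by moving at most one handle around one loop.

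When $|z|<\frac12$, we define the \emph{base value} as the value obtained by moving $z$ straight to $0$. A handle that follows a loop only approximately still transforms the base value exactly.

\subsection{A Robust Controller}

The controller has state $q=(\zeta,a,b,z)$, consisting of a clock $\zeta\in\C$, two line registers $a,b\in\R$, and the handles $z\in\C^{k+2}$. With $\xi\in\C^2$ and $Y\in\R^k$, define
\begin{gather*}
y=(q,\xi,Y/r),\qquad \hat y=(y,\sigma_0,\dots,\sigma_k),\\
\sigma_0=\frac1{1+(Y_1-r)^2},\qquad \sigma_j=\frac1{1+Y_j^2}\quad(j\ge1).
\end{gather*}
The sensors $\sigma_j$ represent the tests. We will choose a compact set $\mcl S$ in the space of all $(y,\sigma)$, and write $h=\operatorname{dist}(\hat y,\mcl S)$. Given a function $\Psi$ and numbers $\delta,\epsilon>0$, we call a $C^1$ curve $y(t)$ \emph{admissible} if it satisfies~\eqref{eq:memory} exactly and
\[
h\le3\delta,\qquad |\dot q-\Psi(\hat y)|\le\epsilon .
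\]

\begin{lem}\label{lem:controller}
There exist $\mcl S,\Psi,\delta,\epsilon$, independent of $r$, with the following properties. On $\{h\le4\delta\}$, the function $\Psi$ is continuous and the handles avoid $\pm1$. Moreover, for $r=r(M)$:
\begin{enumerate}
\item If an admissible curve exists on $[0,\infty)$, then $M$ is immortal.
\item If $M$ is immortal, then there is a state $y_0$ with $h=0$ such that every admissible curve from $y_0$ satisfies $h<\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
The controller alternates between reading the memory and moving the handles, using two registers in the manner of Branicky~\cite{Branicky}. The construction and estimates are in Appendix~\ref{app:controller}.
\end{proof}

\subsection{A Rational Vector Field}

We now arrange that every solution which stops simulating the program decays to zero. Given linear forms $\ell_1,\dots,\ell_J$ on $\R^d$, let $\mcl P_D$ denote the functions
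\[
\frac{P(\ell_1(x),\dots,\ell_J(x))}{\prod_{j=1}^J(1+\ell_j(x)^2)^D},
\]
where the complex polynomial $P$ has degree at most $2D$ in each variable. All such functions are bounded.

\begin{prop}\label{prop:rational}
There is a family of ODEs on $\R^d$,
\begin{equation}\label{eq:rational}
\dot x=-x+p_r(x),
\end{equation}
that encodes mortality, with $|p_r(x)|\le\frac12|x|$ for $|x|\le1$. The components of $p_r$ are real elements of $\mcl P_D$. Here $d,J,D$ are independent of $r$, and the forms and numerators have coefficients in $\Q[r,r^{-1}]$.
\end{prop}
\begin{proof}
\emph{Exact structure.} We use homogeneous coordinates $x=(\rho,\rho y)$, so that $y$ is defined when $\rho>0$. The forms $\ell_j$ are the $d$ coordinates of $x$, together with the $k+1$ forms $\rho(Y_1-r)$ and $\rho Y_1,\dots,\rho Y_k$. For these last forms, write $\tau_0,\dots,\tau_k$ for the functions $1/(1+\ell^2)$. Then
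\begin{equation}\label{eq:sensor}
\sigma_j=\frac{\rho^2\tau_j}{\rho^2\tau_j+1-\tau_j}.
\end{equation}

Let $\Delta=\prod_j|z_j^2-1|^2$. For each real coordinate $q_i$ of $q$, let $\tilde U_i(y)$ be the vector field that moves $q_i$ at speed $\Delta$, fixes the rest of $q$, and moves the values according to~\eqref{eq:memory}. It is polynomial in $y$, with coefficients in $\Q[r^{-1}]$. Fix $n$ greater than all the degrees, and put
\[
U_0(x)=x,\qquad U_i(x)=(0,\rho^n\tilde U_i(y))\quad(i\ge1).
\]
These are homogeneous polynomial fields of positive degree. If $p_r=\sum_{i\ge0}c_iU_i$ for scalar functions $c_i$, then~\eqref{eq:rational} gives
\begin{equation}\label{eq:projective}
\dot\rho=(c_0-1)\rho,\qquad \dot y=\rho^{n-1}\sum_{i\ge1}c_i\tilde U_i(y).
\end{equation}
Hence~\eqref{eq:memory} holds exactly, wherever it is defined, for every choice of the $c_i$.

\emph{Choice of coefficients.} Along admissible curves, $|\dot{\hat y}|$ is bounded by a constant $C_1$ independent of $r$. Indeed, $\dot q$, $\dot\xi$ and $\dot Y$ are bounded, and the sensors are $1$-Lipschitz in $Y$. Choose $\Gamma$ with $\Gamma\delta/C_1>\log2$.

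Take continuous cutoffs $\varphi(\rho,h)$ and $\chi(h)$ with values in $[0,1]$, as follows. We have $\varphi=1$ if $2\le\rho\le5$ and $h\le3\delta$, while $\varphi=0$ unless $1<\rho<6$ and $h<4\delta$. We have $\chi=1$ if $h\le\delta$, and $\chi=0$ if $h\ge2\delta$. Define
\begin{align*}
\bar c_0&=2(1-|\rho-3|)_+\,\chi-\Gamma\varphi\,(1-\chi),\\
\bar c_i&=\varphi\,\Psi_i/(\rho^{n-1}\Delta)\qquad(i\ge1),
\end{align*}
extended by zero. By~\eqref{eq:sensor}, these are continuous, compactly supported functions of $(x,\tau)\in\R^d\times[0,1]^{k+1}$. As such, they do not depend on $r$.

Let $\varpi=\prod_{j=1}^d(1+x_j^2)^n$, and apply the Stone--Weierstrass theorem on $(\R\cup\{\infty\})^d\times[0,1]^{k+1}$. It gives polynomials $P_i$ in the functions $1/(1+x_j^2)$, $x_j/(1+x_j^2)$ and $\tau_j$, with rational coefficients, that approximate $\varpi\bar c_i$ uniformly. Set $c_i=P_i/\varpi$. Then $p_r$ has the stated algebraic form. Also, $|U_i|/\varpi\le C|x|$ uniformly in $r\ge1$. For a sufficiently accurate approximation, the following therefore hold for all $r\ge1$.
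\begin{enumerate}
\item[(a)] $|p_r(x)|\le\frac12|x|$ if $\rho\le1$, and in particular if $|x|\le1$.
\item[(b)] $y(t)$ is admissible while $2\le\rho\le5$ and $h\le3\delta$.
\item[(c)] $c_0-1\le-\frac12$ if $\rho\le2$, or $\rho\ge4$, or $h\ge2\delta$.
\item[(d)] $c_0-1\le-\Gamma$ if $2\le\rho\le5$ and $2\delta\le h\le3\delta$.
\item[(e)] $c_0-1>0$ if $\rho=3$ and $h\le\delta$.
\end{enumerate}
All solutions are global, since $p_r$ is bounded.

\emph{Mortal machines.} Suppose that $r=r(M)$ and that some solution does not tend to zero. If $\rho\le2$ at some time, then $\rho\to0$ by (c), and so $x\to0$ by (a). Thus $\rho>2$ at all times. By (c), we eventually have $\rho\le4$, and $h<2\delta$ at some later time $t_1$.

After $t_1$, the function $h$ cannot reach $3\delta$. Crossing from $2\delta$ to $3\delta$ would take time at least $\delta/C_1$, during which $\rho$ would fall below $2$, by (d). Hence $y$ is admissible on $[t_1,\infty)$, and $M$ is immortal by Lemma~\ref{lem:controller}.

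\emph{Immortal machines.} Start from $\rho=3$ and $y=y_0$. As long as $2<\rho<5$ and $h<3\delta$, the curve $y$ is admissible. During this time, $h<\delta$ by Lemma~\ref{lem:controller}, and $3\le\rho\le4$ by (c) and (e). The solution therefore never leaves this region, and $|x(t)|\ge3$ for all $t\ge0$.
\end{proof}

\section{An Energy-Conserving Quadratic Representation}\label{sec:quadratic}

We next replace~\eqref{eq:rational} by a family of the following type.

\begin{defn}[Fluid-Like Family of ODEs]\label{def:ODE}
Let $F_r(X)=A_rX+B_r(X,X)$ on $\R^m$, where $B_r$ is symmetric and bilinear and all coefficients lie in $\Q[r]$. The family $\dot X=F_r(X)$ is fluid-like if there exist $X_*\in\Q[r]^m$ and $R\in\Q[r]$ such that, for every integer $r\ge1$, the matrix $A_r$ is Hurwitz, $R>0$, and for all $X$,
\begin{gather}
X\cdot B_r(X,X)=0,\label{eq:lossless}\\
2(X+X_*)\cdot F_r(X)\le R-|X+X_*|^2.\label{eq:trap}
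\end{gather}
\end{defn}

Differentiating~\eqref{eq:lossless} gives the identity
\begin{equation}\label{eq:polar}
X\cdot B_r(\eta,\eta)+2\eta\cdot B_r(X,\eta)=0,\qquad X,\eta\in\R^m.
\end{equation}

In this section and the next, constants $C$ may depend on $r$, but are bounded by polynomials in $r$. A sufficiently large gain can thus always be taken of the form $nr^n$, with $n$ a fixed integer.

We will twice use the following observation. Suppose that all solutions of an ODE are bounded and approach a closed invariant set, within which an equilibrium is globally asymptotically stable. Then all solutions tend to that equilibrium. This is because each $\omega$-limit set is a compact invariant subset, and the equilibrium attracts compact subsets uniformly.

\subsection{An Exact and Globally Attracting Lift}

For fixed $x\in\R$, the equation $\dot w=1-w+ixw$ drives $w$ to $1/(1-ix)$. Its quadratic term is a rotation, so it conserves energy. We use a cascade of such equations to generate a spanning set for $\mcl P_{D+1}$, and add a correction that makes the tracking exact when $x$ moves.

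\begin{prop}\label{prop:lift}
There is a fluid-like family of ODEs that encodes mortality.
\end{prop}
\begin{proof}
\emph{The cascade.} Let $c=1/(4J)$. For $\mu\in\mathbb Z^J$ with all $|\mu_j|\le D+1$, define
\[
W_\mu(x)=\prod_{j=1}^J\left(\frac{c}{1-i\operatorname{sgn}(\mu_j)\ell_j(x)}\right)^{|\mu_j|}.
\]
By partial fractions in each variable $\ell_j$, these functions span $\mcl P_{D+1}$. Let $W=(W_\mu)_{\mu\ne0}$, and introduce complex variables $w=(w_\mu)_{\mu\ne0}$, with the convention $w_0=1$.

For each $\mu\ne0$, choose an index $j$ with $\mu_j\neq0$. Let $\mu'$ be obtained by moving $\mu_j$ one step toward zero, and set
\[
G_\mu(x,w)=cw_{\mu'}-w_\mu+i\operatorname{sgn}(\mu_j)\ell_j(x)w_\mu .
\]
Then $G(x,W(x))=0$. Each index occurs as $\mu'$ at most $2J$ times, and $c\sqrt{2J}\le\frac12$. Hence, for all $x,w,e$,
\begin{gather}
w\cdot G(x,w)\le\tfrac14(1-|w|^2),\label{eq:G1}\\
e\cdot[G(x,w+e)-G(x,w)]\le-\tfrac12|e|^2.\label{eq:G2}
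\end{gather}
In particular, $|W|\le1$.

\emph{The correction.} Along solutions of~\eqref{eq:rational}, we have $\dot W_\mu=\lambda_\mu W_\mu$, where
\[
\lambda_\mu(x)=\sum_{j=1}^J i\mu_j\,\frac{\ell_j(p_r(x))-\ell_j(x)}{1-i\operatorname{sgn}(\mu_j)\ell_j(x)} .
\]
The functions $\lambda_\mu$, $|W_\mu|^2$ and the components of $p_r$ all lie in $\mcl P_{D+1}$. There are therefore real-affine maps $\Lambda_\mu$, $\Xi_\mu$ and $P$, with values in $\C$, $\R$ and $\R^d$, such that
\[
\Lambda_\mu(W)=\lambda_\mu,\quad \Xi_\mu(W)=|W_\mu|^2,\quad P(W)=p_r .
\]
Treating the $\ell_j$ as independent variables in the partial fractions, we obtain coefficients in $\Q[r,r^{-1}]$. Let $\mbf a_\mu$ be the constant gradient of $\operatorname{Re}\Lambda_\mu$, and define
\[
H(w)=\bigl(\Lambda_\mu(w)w_\mu\bigr)_{\mu\neq0}-\sum_{\mu\ne0}\bigl(|w_\mu|^2-\Xi_\mu(w)\bigr)\mbf a_\mu .
\]
The sum vanishes at $w=W(x)$. Its purpose is to cancel the cubic term $\sum_\mu|w_\mu|^2\,\mbf a_\mu\cdot w$ in $w\cdot H(w)$, so that
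\begin{equation}\label{eq:H}
w\cdot H(w)\le C(1+|w|^2).
\end{equation}

For a gain $K>0$, consider the quadratic system
\begin{equation}\label{eq:lift}
\dot x=-x+P(w),\qquad \dot w=KG(x,w)+H(w).
\end{equation}
Its quadratic terms conserve $|x|^2+|w|^2$. The graph $w=W(x)$ is invariant, and the dynamics on it are exactly~\eqref{eq:rational}.

\emph{Global attraction.} For $K$ sufficiently large, \eqref{eq:G1} and~\eqref{eq:H} imply that every solution eventually has $|w|\le2$, and that
\begin{equation}\label{eq:lifttrap}
\tfrac{d}{dt}(|x|^2+|w|^2)\le K-|x|^2-|w|^2 .
\end{equation}
The error $e=w-W(x)$ satisfies
\begin{align*}
\dot e&=K[G(x,w)-G(x,W)]+H(w)-H(W)\\
&\quad-W'(x)[P(w)-P(W)].
\end{align*}
The derivative $W'$ is bounded on $\R^d$. By~\eqref{eq:G2}, we thus have $e\cdot\dot e\le(C-K/2)|e|^2$ when $|w|\le2$, with $C$ independent of $K$. Taking $K>2C$, all solutions approach the graph.

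The point $X_*=(0,W(0))$ is an equilibrium. In the coordinates $(x,e)$, its Jacobian is block triangular. The $e$-block is Hurwitz by the last estimate, and the $x$-block is Hurwitz because $|p_r'(0)|\le\frac12$.

Finally, set $X=(x,w)-X_*$, and multiply the vector field by a power of $r$ to clear denominators. By~\eqref{eq:lifttrap}, the resulting family is fluid-like. It encodes mortality by Proposition~\ref{prop:rational} and the observation above.
\end{proof}

\subsection{A Nonlinearity Independent of the Parameter}

\begin{prop}\label{prop:fixed}
There is a fluid-like family of ODEs that encodes mortality and in which $B_r$ does not depend on $r$.
\end{prop}
\begin{proof}
Take the family of Proposition~\ref{prop:lift}, and write $B_r(X,X)_i=\sum_{j,l}b_{ijl}X_jX_l$ with $b_{ijl}=b_{ilj}$. Define the skew-symmetric matrix
\[
S(X)_{ij}=\tfrac23\textstyle\sum_l(b_{ijl}-b_{jil})X_l .
\]
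By~\eqref{eq:polar}, $B_r(X,X)=S(X)X$. Expand $S=\sum_{j=0}^nr^jS_j$, and let $\mbf r=(1,r,\dots,r^n)^T$.

For a matrix $\mbf X$ with columns $\mbf X_0,\dots,\mbf X_n\in\R^m$, put $\Omega(\mbf X)=\sum_jS_j(\mbf X_j)$, and consider
\begin{equation}\label{eq:matrix}
\dot{\mbf X}=A_r\mbf X-K\mbf X(|\mbf r|^2I-\mbf r\mbf r^T)+\Omega(\mbf X)\mbf X .
\end{equation}
The quadratic term is independent of $r$ and conserves the Frobenius norm. Decompose $\mbf X=X\mbf r^T+\mbf Y$ orthogonally, with $\mbf Y\mbf r=0$. Since $\Omega(X\mbf r^T)=S(X)$, we obtain
\begin{align*}
\dot X&=F_r(X)+\Omega(\mbf Y)X,\\
\dot{\mbf Y}&=(A_r+\Omega(\mbf X)-K|\mbf r|^2I)\mbf Y .
\end{align*}
For $K>|A_r|$, the linear part is Hurwitz and $\mbf Y\to0$ along every solution. The subspace $\mbf Y=0$ carries the original ODE.

By skew-symmetry,
\[
(X+X_*)\cdot\Omega(\mbf Y)X=-(X+X_*)\cdot\Omega(\mbf Y)X_*,
\]
which is at most $\frac14|X+X_*|^2+C|\mbf Y|^2$. For $K$ sufficiently large, $E=|\mbf X+X_*\mbf r^T|^2$ therefore satisfies $\dot E\le|\mbf r|^2R-\frac12E$. Multiplying the vector field~\eqref{eq:matrix} by $2$ gives a fluid-like family. It encodes mortality by the observation above.
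\end{proof}

\section{A Scalar PDE Representation of Quadratic ODEs}\label{sec:PDE}

Let $F_r$ be a fluid-like family on $\R^m$. We now construct a scalar PDE that has $\operatorname{span}\{\sin s,\dots,\sin ms\}$ as an invariant subspace, in the sense of~\cite{GS}, and that reduces to the ODE on this subspace. The difficulty is that a PDE is local in $s$, while Fourier coefficients are not. We address this with the differential operators
\begin{gather*}
\Pi_n=\prod_{\substack{1\le l\le m\\ l\ne n}}\frac{-\partial_s^2-l^2}{n^2-l^2},\\
\mcl D_nu=\sin(ns)\,\Pi_nu+\tfrac1n\cos(ns)\,\partial_s\Pi_nu,
\end{gather*}
for $1\le n\le m$. The operator $\mcl D_n$ has order $2m-1$, and maps odd functions to even functions. Its formal adjoint
\[
\mcl D_n^*f=\Pi_n\bigl[\sin(ns)f-\tfrac1n\partial_s(\cos(ns)f)\bigr]
\]
maps even functions to odd functions. Direct calculation gives
\begin{equation}\label{eq:D}
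\mcl D_n\sin(ls)\equiv\delta_{nl}\quad(1\le l\le m),\qquad \mcl D_n^*1=2\sin ns .
\end{equation}

Write $\mcl Du=(\mcl D_nu)_{n=1}^m$ and $\mcl D^*f=\sum_n\mcl D_n^*f_n$. For a gain $\nu>0$, define
\begin{gather}
\textbf{PDE:}\quad u_t=-\nu\mcl Lu+\tfrac12\mcl D^*[F_r(\mcl Du)],\label{eq:main}\\
\mcl L=\prod_{l=1}^m(-\partial_s^2-l^2)^8,\notag
\end{gather}
where $F_r$ is applied pointwise in $s$. This is a PDE of the form~\eqref{eq:PDE}, with $N=16m$ and $\alpha_N=-\nu$. Its quadratic term has order at most $4m-2$, and is determined by $B_r$ alone.

We decompose the state as $u=\sum_{n=1}^mX_n\sin ns+v$, where $v$ contains only modes $n>m$. On these modes, the eigenvalues of $\mcl L$ are positive and grow like $n^N$. Writing $\|v\|_{\mcl L}^2=\ip{v}{\mcl Lv}$ and $\eta=\mcl Dv$, we thus have
\begin{equation}\label{eq:coercive}
\|v\|^2+\operatorname{av}|\eta|^2\le C\|v\|_{\mcl L}^2 .
\end{equation}
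Finally, let $u_*$ be the sine polynomial with coefficients $X_*$, and let
\[
E=\|u+u_*\|^2=|X+X_*|^2+\|v\|^2 .
\]

\begin{prop}\label{prop:PDE}
For a suitable $\nu\in\Q[r]$ and every integer $r\ge1$, the PDE~\eqref{eq:main} is fluid-like. Its solutions satisfy
\begin{align}
\dot X&=F_r(X)+\operatorname{av}B_r(\eta,\eta),\label{eq:X}\\
\dot E&\le R-E-\|v\|_{\mcl L}^2,\label{eq:E}\\
\tfrac d{dt}\|v\|^2&\le-\|v\|^2_{\mcl L}\qquad\text{when }E\le8R.\label{eq:v}
\end{align}
Moreover, every solution of $\dot X=F_r(X)$ gives a solution of the PDE with $v=0$.
\end{prop}
\begin{proof}
The second term in~\eqref{eq:main} is a continuous polynomial of degree two from $H_{4m}$ to $L_2$. The semigroup $e^{-\nu t\mcl L}$ maps $L_2$ to $H_{4m}$ with norm $O(t^{-1/4})$ as $t\to0$. The standard contraction argument, in the norm
\[
\sup_{0<t\le T}\bigl(\|u(t)\|+t^{1/4}\|u(t)\|_{H_{4m}}\bigr),
\]
therefore gives a unique local mild solution in this class. The quadratic term gains a factor $T^{1/2}$, so $T$ depends on the initial state only through its $L_2$ norm. The solution is smooth for $t>0$ by parabolic bootstrapping. Global existence will follow from~\eqref{eq:E}.

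For $u$ odd and $f$ even, integration by parts over a period gives
\begin{equation}\label{eq:adjoint}
\ip{u}{\tfrac12\mcl D^*f}=\operatorname{av}(\mcl Du\cdot f).
\end{equation}
Together with~\eqref{eq:lossless}, this shows that $\ip{u}{\mcl N(u)}=0$. By~\eqref{eq:D} and~\eqref{eq:adjoint}, we also have $\mcl Du=X+\eta$ and $\operatorname{av}\eta=0$. When $v=0$, the right side of~\eqref{eq:main} is $\sum_nF_r(X)_n\sin ns$, which proves the last claim.

For general $v$, testing the PDE against $\sin ns$ gives $\dot X=\operatorname{av}F_r(X+\eta)$, which is~\eqref{eq:X}. Testing against $v$ gives
\begin{equation}\label{eq:vexact}
\tfrac12\tfrac d{dt}\|v\|^2=-\nu\|v\|_{\mcl L}^2+\operatorname{av}\bigl[\eta\cdot A_r\eta+2\eta\cdot B_r(X,\eta)\bigr].
\end{equation}
Here the term linear in $\eta$ has zero average, and the cubic term vanishes pointwise. Combining~\eqref{eq:X} and~\eqref{eq:vexact} by means of~\eqref{eq:polar}, we find
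\begin{align*}
\tfrac12\dot E&=(X+X_*)\cdot F_r(X)-\nu\|v\|_{\mcl L}^2\\
&\quad+\operatorname{av}\bigl[\eta\cdot A_r\eta+X_*\cdot B_r(\eta,\eta)\bigr].
\end{align*}
By~\eqref{eq:trap} and~\eqref{eq:coercive}, both~\eqref{eq:E} and~\eqref{eq:v} hold for $\nu$ sufficiently large.

Finally, let $V_0(X)$ be a strict quadratic Lyapunov function for $A_r$. By~\eqref{eq:coercive}, \eqref{eq:X} and~\eqref{eq:v}, the functional $V_0(X)+\|v\|^2$ proves local exponential stability in $L_2$.
\end{proof}

Stability of the ODE also implies the existence of a polynomial LF for the PDE.

\begin{lem}\label{lem:LF}
Fix $r$, and suppose that all solutions of $\dot X=F_r(X)$ tend to zero. Then~\eqref{eq:main} is GES, and has a polynomial LF that is a polynomial in $X$ and $\|v\|^2$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:LF}.
\end{proof}

\section{Undecidability of Global Stability}

We can now state the main result.

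\begin{thm}\label{thm:main}
There exist an even integer $N$ and coefficients
\[
\alpha_i\in\Q[r,\cos s,\sin s],\qquad \beta_{ij}\in\Q[\cos s,\sin s],
\]
such that the PDE~\eqref{eq:PDE} is fluid-like for every integer $r\ge1$, with $u_*$ and $R$ polynomial in $r$. Moreover, there is a computable map $M\mapsto r(M)$ such that, for $r=r(M)$:
\begin{enumerate}
\item If $M$ is mortal, then the PDE is GES and has a polynomial LF.
\item If $M$ is immortal, then the PDE has a smooth solution with $\|u(t)\|\ge1$ for all $t\ge0$.
\end{enumerate}
Consequently, no algorithm decides, given $r$, whether the PDE is GES, or whether all of its solutions tend to zero.
\end{thm}
\begin{proof}
Apply Proposition~\ref{prop:PDE} to the family of Proposition~\ref{prop:fixed}. The $\beta_{ij}$ are independent of $r$ because $B_r$ is. If $M$ is mortal, then all solutions of the ODE tend to zero, and Lemma~\ref{lem:LF} applies. If $M$ is immortal, then the ODE has a solution with $|X(t)|\ge1$. This gives a solution of the PDE with $v=0$ and $\|u(t)\|=|X(t)|$. The final claim follows from Lemma~\ref{lem:Hooper}.
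\end{proof}

The theorem has the following consequences for methods based on SDP.

\begin{cor}\label{cor:main}
For the family constructed above, let $\mcl R$ be the set of integers $r\ge1$ for which the PDE is GES.
\begin{enumerate}
\item The PDE has a polynomial LF if and only if $r\in\mcl R$. No computable function of $r$ bounds the least degree of such a LF for all $r\in\mcl R$.
\item The set $\mcl R$ is recursively enumerable, and its complement is not. Thus no sound algorithmic test certifies $r\notin\mcl R$ in every case where this is true.
\item No algorithm computes, given $r$, the maximal mean energy
\[
\sup_{u(0)\in L_2}\ \limsup_{T\to\infty}\frac1T\int_0^T\|u(t)\|^2dt
\]
with an error of at most $\frac13$.
\end{enumerate}
\end{cor}
\begin{proof}
Consider the statement that some polynomial on $\R^m$, of degree at most $D$, vanishes at $0$ and is positive and strictly decreasing along $F_r$ at all other points. For given $(r,D)$, this statement is decidable by Tarski's theorem~\cite{Tarski}.

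If the PDE has a polynomial LF of degree at most $D$, then the statement holds, by restriction to $v=0$. If the statement holds, then all solutions of the ODE tend to zero, by~\eqref{eq:trap} and LaSalle's principle. The same conclusion follows from $r\in\mcl R$. By Lemma~\ref{lem:LF}, this conclusion in turn implies that $r\in\mcl R$ and that a polynomial LF exists.

Hence $r\in\mcl R$ if and only if a polynomial LF exists, and if and only if the statement holds for some $D$. Searching over $D$ therefore enumerates $\mcl R$. A computable degree bound, or an enumeration of the complement, would make $\mcl R$ decidable, contrary to Theorem~\ref{thm:main}.

Finally, for $r=r(M)$, the maximal mean energy is $0$ if $M$ is mortal, and at least $1$ if $M$ is immortal.
\end{proof}

Setting $v=0$ throughout, the same arguments prove the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:main} for the ODEs $\dot X=A_rX+B(X,X)$ of Proposition~\ref{prop:fixed}.

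\section{Conclusion}

We have constructed a family of scalar quadratic PDEs, with a fixed order and a fixed energy-conserving nonlinearity, for which global stability is undecidable. The tape of a Turing machine was stored in the monodromy of a linear ODE, where approximation errors in the controller cannot alter it. The resulting system was then placed on a globally attracting invariant set, first of a quadratic ODE and then of a scalar PDE. Every stable PDE in the family has a polynomial LF, but a search for one has no computable stopping rule.

The order of the PDEs depends on an application of the Stone--Weierstrass theorem, and we have not estimated it. Our argument does not determine whether global stability is decidable at low order, or for the particular nonlinearity $uu_s$.

\appendix

\subsection{Proof of Lemma~\ref{lem:controller}}\label{app:controller}

\emph{Construction.} Consider triples $(a,\xi,\sigma)$ in which $a$ is within $\frac18$ of a line $l$, $\xi\in\mcl C^2$, and each $\sigma_j\in[0,\frac1{30}]\cup[\frac45,1]$. Such a triple determines an observation $o$. The top symbol of stack $i$ is $\pm$ if $\xi_i\in g_\pm(\mathbb D)$, and test $j$ is true if $\sigma_j\ge\frac45$. Because $|r-2\pi Q|\le\frac12$, an exactly encoded memory gives a triple of this form, with the correct observation.

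Let $\mcl G$ be the compact set of these triples for which $\Phi(l,o)$ is defined. On a small compact neighborhood $\mcl G'$ of $\mcl G$, the pair $(l,o)$ extends to a locally constant function. By Tietze's theorem, extend $\Phi(l,o)$ from $\mcl G'$ to a continuous function $\tilde\Phi(a,\xi,\sigma)$ with values in $[1,L]$.

Write $\theta=\arg\zeta$. We call $\theta\in[0,\pi]$ the \emph{reading phase}, and $\theta\in[\pi,2\pi]$ the \emph{writing phase}. Choose a smooth function $Z(\theta,b)\in\C^{k+2}$, $2\pi$-periodic in $\theta$, that vanishes in the reading phase. When $b$ is within $\frac14$ of a line, let $Z$ be independent of $b$, and let it traverse the loop for the operation of that line during the writing phase.

Choose $K_0$ with $(L+2)e^{-2K_0}\le\frac1{32}$. We define $\Psi$ as the right side of
\begin{align*}
\dot\zeta&=(i+1-|\zeta|)\zeta, & \dot a&=K_0(\sin\theta)_-(b-a),\\
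\dot z&=\partial_\theta Z+Z-z, & \dot b&=K_0(\sin\theta)_+(\tilde\Phi-b).
\end{align*}
For a constant $C_2$ fixed below, let $\mcl S$ be the compact set defined by the following conditions.
\begin{itemize}
\item $|\zeta|=1$, $a,b\in[0,L+1]$, and $z=Z(\theta,b)$.
\item $|\xi|\le C_2$, $|Y/r|\le C_2$, and $\sigma\in[0,1]^{k+1}$.
\item In the reading phase, $(a,\xi,\sigma)\in\mcl G$.
\item In the writing phase, $b$ is within $\frac18$ of a line.
\end{itemize}
For small $\delta$, the clock is nonzero and the handles avoid $\pm1$ on $\{h\le4\delta\}$. We choose $\delta$ small, and then $\epsilon$ small depending on $\delta$. All estimates below are uniform in $r$ and in time. Along admissible curves, $\dot\theta=1+O(\epsilon)$, so the phases alternate.

\emph{One period.} Suppose that $(a,\xi,\sigma)\in\mcl G'$ throughout a reading phase. Then $(l,o)$ is constant in that phase. Let $l'=\Phi(l,o)$. The integral of $\sin\theta$ over the phase is $2+O(\epsilon)$, so at its end we have $|b-l'|\le\frac1{32}+O(\epsilon)$.

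In the following writing phase, $b$ changes by $O(\epsilon)$. Thus $Z$ traverses the loop of line $l'$, and the phase ends with
\begin{equation}\label{eq:register}
|a-l'|\le\tfrac1{16}+O(\epsilon)<\tfrac1{10},\qquad |b-l'|<\tfrac1{10}.
\end{equation}
Suppose also that $|z-Z|<\frac12$ throughout the period. The loops stay at distance at least $1$ from $\pm1$. The path of each handle, closed by segments to $0$, is therefore homotopic to its prescribed loop. Hence the base values undergo exactly the operation of line $l'$.

\emph{Proof of the first claim.} By compactness, if $\delta$ is small, then $h\le3\delta$ implies both hypotheses of the preceding paragraphs. In the reading phase, it also implies that the base values are as close as we wish to the actual values.

Consequently, in each reading phase, the base value of a stack lies in $g_\pm(\mathbb D)$, with the sign given by $o$. Moreover, consider the base value used in a test, and its target, which is $0$ or $r$. Their distance is less than $1$ if $o$ reports the test as true, and greater than $5$ otherwise.

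We decode a counter with base value $Y$ as $\lfloor Y/2\pi+\frac12\rfloor$. We decode a stack with base value $\xi\in\mathbb D$ as the word $\omega(\xi)$, defined recursively. If $\xi\in g_\pm(\mathbb D)$, then $\omega(\xi)$ is the symbol $\pm$ followed by $\omega(g_\pm^{-1}\xi)$. Otherwise, $\omega(\xi)=(+,+,\dots)$.

Under this decoding, $g_\pm$ is a push, $g_\pm^{-1}$ on $g_\pm(\mathbb D)$ is a pop, and adding $\pm2\pi$ changes a counter by $\pm1$. Since $|r-2\pi Q|\le\frac12$, the decoded memory has observation $o$. By~\eqref{eq:register}, the next reading phase has line $l'$. Successive periods thus give an infinite run of the program. Its counters are bounded because $Y/r$ is bounded. By Lemma~\ref{lem:program}, $M$ is immortal.

\emph{Proof of the second claim.} Take an infinite run with $|n_j|\le C_0Q$. Let $y_0$ have $\zeta=1$ and $z=0$, let $a$ and $b$ equal the initial line, and let the values encode the initial memory exactly. Then $h=0$ once $C_2$ is chosen as below.

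Along an admissible curve from $y_0$, we have $|\zeta|=1+O(\epsilon)$. In the reading phase, and whenever $b$ is within $\frac14$ of a line, $\partial_bZ=0$ and so
\[
\tfrac d{dt}(z-Z)=-(z-Z)+O(\epsilon).
\]
As long as this equation has held since $t=0$, it gives $|z-Z|=O(\epsilon)$, with no accumulation of error.

We show by induction that each period starts with $a$ and $b$ within $\frac1{10}$ of the current line of the run, and with base values that encode the current memory exactly. In the reading phase, $a$ changes by $O(\epsilon)$, and the values differ from the base values by $O(\epsilon)$. Hence $(a,\xi,\sigma)$ is within $O(\epsilon)$ of $\mcl G$. The analysis of one period then keeps $b$ within $\frac1{10}$ of $l'$ in the writing phase. The bound on $z-Z$ therefore persists, and the induction continues.

It remains to fix $C_2$. The stack values are obtained by continuing solutions of a linear ODE from the compact set $\mcl C$, within distance $\frac12$ of finitely many loops. They are thus bounded by an absolute constant. The counter values satisfy $|Y_j|\le2\pi C_0Q+3\pi$, and $r\ge2\pi Q-\frac12$. So one constant $C_2$ bounds $|\xi|$ and $|Y/r|$, independently of $r,\delta,\epsilon$.

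We now obtain a point of $\mcl S$ by replacing $\zeta$ by $\zeta/|\zeta|$ and $z$ by $Z$, and, in the reading phase, the values and sensors by those of the exact encoding. This shows that $h=O(\epsilon)$, and so $h<\delta$ for small $\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:LF}}\label{app:LF}

In this proof, $r$ is fixed, and constants may depend on it arbitrarily. We first construct a LF on a bounded set, using the polynomial approximation idea of~\cite{Peet}, and then add a high power of the energy.

Let $\phi_t$ be the flow of $F_r$. The ball $|X+X_*|^2\le8R$ is forward invariant. It contains $0$, since~\eqref{eq:trap} gives $E_0:=|X_*|^2\le R$. As $A_r$ is Hurwitz and all solutions tend to zero, there is $T$ such that $|\phi_T(X)|\le\frac12|X|$ on this ball.

The function $\int_0^T|\phi_t(X)|^2dt$ is smooth and vanishes to second order at $0$. On the ball, it is at least $c|X|^2$, and its derivative along $F_r$ is at most $-\frac34|X|^2$. Approximate it in $C^2$ by a polynomial $V_0$ with $V_0(0)=0$ and $\nabla V_0(0)=0$. For a close enough approximation, after decreasing $c$,
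\[
V_0\ge c|X|^2,\qquad \nabla V_0\cdot F_r\le-\tfrac12|X|^2
\]
on the ball. By~\eqref{eq:coercive}, \eqref{eq:X} and~\eqref{eq:v}, for large $C_3$ the functional $V_1=V_0(X)+C_3\|v\|^2$ satisfies
\begin{equation}\label{eq:V1}
\dot V_1\le-\tfrac12(|X|^2+\|v\|_{\mcl L}^2)\qquad\text{when }E\le8R.
\end{equation}
It is also comparable to $\|u\|^2$ on this set. For an integer $\kappa\ge1$, define
\[
V=V_1+V_2,\qquad V_2=\Bigl(\frac{E-E_0}{4R}\Bigr)^{2\kappa}.
\]
We consider three regions, with constants $C$ independent of $\kappa$.

If $E\le2R$, then $|E-E_0|\le\min\{2R,C\|u\|\}$ and $|\dot E|\le C(|X|+\|v\|_{\mcl L}^2)$. Hence
\[
|\dot V_2|\le C\kappa4^{-\kappa}(|X|^2+\|v\|_{\mcl L}^2),
\]
which~\eqref{eq:V1} absorbs for large $\kappa$.

If $2R\le E\le8R$, then $\dot V_2\le0$ by~\eqref{eq:E}, and~\eqref{eq:V1} applies.

If $E\ge8R$, then~\eqref{eq:E} gives
\[
\dot V_2\le-\kappa V_2\Bigl(1+\frac{\|v\|^2_{\mcl L}}{E}\Bigr),\qquad V_2\ge\Bigl(\frac{7E}{32R}\Bigr)^{2\kappa},
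\]
where $7E/(32R)\ge\frac74$. By~\eqref{eq:X} and~\eqref{eq:vexact}, there is a fixed $j$ such that $|V_1|\le CE^j$ and $\dot V_1\le CE^j(1+\|v\|_{\mcl L}^2)$. For large $\kappa$, we therefore have $|V_1|\le\frac12V_2$ and $\dot V\le-V_2$ throughout this region.

Fix such a $\kappa$, and let $\psi(\tau)=\tau^2+\tau^{4\kappa}$. We have shown that $V$ is globally comparable to $\psi(\|u\|)$, and that $\dot V\le-\gamma V$ for some $\gamma>0$. Thus $V$ is a polynomial LF. Moreover, for some $C_4\ge1$,
\begin{align*}
\psi(\|u(t)\|)&\le C_4^2e^{-\gamma t}\psi(\|u(0)\|)\\
&\le\psi\bigl(C_4e^{-\gamma t/(4\kappa)}\|u(0)\|\bigr).
\end{align*}
Since $\psi$ is increasing, the PDE is GES. \qed

\end{document}
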